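# A full-Newton step interior-point algorithm with a separate complexity bound for every block

Claude

*Autonomous unpublished manuscript*

**Keywords:** Interior-point algorithm; Full-Newton step; Self-concordant barrier; Partial updating; Complexity analysis

**Abstract.** We minimize a linear function over an affine section of a product of convex sets, starting close to the central path. The sets have self-concordant barriers with parameters $\nu_1,\dots,\nu_k$ and sum $\nu$. By letting the target of each Newton step depend on the preceding step, we obtain an algorithm that takes $O(\sqrt{\nu}L)$ full steps but evaluates the $j$th barrier only $O(\sqrt{\nu_j}L)$ times, for all $j$ simultaneously. Here $L$ is logarithmic in $\nu$ and the relative accuracy. For linear optimization in $n$ variables, the logarithm of every variable has total variation $O(L)$. In contrast, a variation of order $\sqrt{n/\Gamma}$ can be forced if no complementarity product may exceed $\Gamma$ times a share of the duality gap fixed in advance.

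## 1. Introduction

Let $K_j\subset R^{n_j}$, $1\le j\le k$, be closed convex sets with nonempty interior that contain no line. We study the problem

$$(P)\qquad \min\{c^Tx:\ Ax=b,\ x=(x_1,\dots,x_k)\in K_1\times\dots\times K_k\},$$

where $A$ has full row rank. Each $K_j$ has a self-concordant barrier $F_j$ with parameter $\nu_j\ge1$, and $\nu=\sum_j\nu_j$. An *evaluation* of $F_j$ returns its gradient and Hessian at one point. The central path consists of the solutions of

$$Ax=b,\qquad A^Ty+s=c,\qquad s_j=-\mu F_j'(x_j),\quad 1\le j\le k, \tag{1}$$

for $\mu>0$. Linear optimization (LO) is the case $k=n$, $K_j=R_+$, $F_j=-\log$, $\nu_j=1$. The last equation then reads $xs=\mu e$, where products are coordinatewise and $e$ is the all-one vector.

We assume that a point close to the $\mu^0$-center is given, in the sense made precise in Section 3. For an accuracy $0<\varepsilon\le\mu^0$ we put

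$$L=\log\frac{65\,\nu\mu^0}{\varepsilon}.$$

Short-step interior-point methods (IPMs) take $O(\sqrt\nu L)$ iterations and evaluate every barrier in each of them [19]. A small block is thus charged for the size of the whole problem. This matters when an evaluation means solving a subproblem or waiting for another processor.

The known remedies control sums over the blocks. For LO, partial updating [9,12] changes the scaling of a variable $O(L)$ times on average. Robust IPMs [3,15] also update the gradients lazily, and they allow fixed block weights [7]. Totals and weighted totals of separation oracle calls are bounded in [6,8]. For a single block $j$, the usual estimate along a path with fixed weights $w_i$ is of order $(\sum_iw_i\nu_i/w_j)^{1/2}L$. Whatever the weights, this is at least $\sqrt{k\nu_j}\,L$ for some $j$. The recent LO method of [11] needs only logarithmically many matrix inversions, but its inner loop evaluates a nonlinear function of each coordinate polynomially often.

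Zhang and Xu [21] replaced $xs=\mu e$ by $xs=\sqrt{\mu xs}$ and froze the right-hand side during the Newton step. Their direction, which is half of Darvay's [4], therefore aims at a target that depends on the iterate. They recovered the usual iteration bound. We show that an iterate-dependent target can achieve what fixed weights cannot.

* A full-Newton step algorithm takes $O(\sqrt\nu L)$ iterations and evaluates $F_j$ only $O(\sqrt{\nu_j}L)$ times, for every $j$ (Theorem 4.9). The other blocks enter this count only through the logarithm $L$.
* If an evaluation of $F_j$ may last up to $\tau_j$ iterations, with $\tau_j$ known, the same counts hold and $O((\sum_j\nu_j\tau_j^2)^{1/2}L)$ iterations suffice, without waiting after the initial evaluations. Waiting for all blocks in every iteration gives the time bound $O(\sqrt\nu L\max_j\tau_j)$.
* For LO, every $\log x_j$ and $\log s_j$ has total variation $O(L)$. For $\varepsilon\le\mu^0/(2n)$, the sum of these two variations is optimal up to a constant, for every $j$ and on every instance (Theorem 5.1).
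* If the products $x_js_j$ may not exceed $\Gamma$ times prescribed shares of the gap, then some instance forces a variation of order $\sqrt{n/\Gamma}$ (Theorem 5.2). For equal shares and $\Gamma\ge2$ this is tight up to a logarithmic factor.

Nesterov and Todd [20] proved that the primal–dual central path is within a factor $\sqrt2$ of a shortest curve. The last two results show that this fails badly in single coordinates, and that it can be repaired in all coordinates at once.

Several ingredients are borrowed. Weighted targets come from [10]. Raising the weight of a troublesome constraint is the multiplicative weights idea [1,2], and changing weights were used in IPMs by Mądry [16] and by Lee and Sidford [14] to reduce the number of iterations. Separate oracle counts for different parts of a problem are familiar from gradient sliding [13].

Section 2 derives the search direction and Section 3 states the algorithm. Section 4 contains the analysis, Section 5 treats LO, and Section 6 concludes.

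## 2. A Newton direction with a self-adjusting target

### 2.1. Reformulation of the target

The following computation for LO is motivation only. Along a strictly feasible curve put $v=\sqrt{xs}$ and $u=\frac12\log(x/s)$. The orthogonality $\dot x^T\dot s=0$ says that $\|v\dot u\|=\|\dot v\|$. Suppose that the curve starts on the central path and obeys

$$\dot v=-v+\eta\,v|\dot u|,\qquad 0<\eta<\tfrac12 .$$

Then $\|v\dot u\|\le\|v\|/(1-\eta)$, so $\|v\|$ decays exponentially. At the same time, for every $j$,

$$\eta\int_0^t|\dot u_j|=t+\log\frac{v_j(t)}{v_j(0)}\le t+\log\sqrt n .$$

A coordinate gains weight whenever it moves. Its weight cannot exceed the total, so it cannot move much.

For (P) we accordingly replace the last equation of (1) by $s_j=-v_j^2F_j'(x_j)$, with a positive target $v\in R^k$. For $a\in\operatorname{int}K_j$ let $\|h\|_a=(h^TF_j''(a)h)^{1/2}$, and let $\|\cdot\|_a^*$ be the dual norm. The proximity measure is

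$$\sigma(x,s;v)=\max_j\big\|s_j/v_j^2+F_j'(x_j)\big\|^*_{x_j}.$$

Let $\tau=(\tau_1,\dots,\tau_k)$ be a vector of positive integers, the delay bounds. Without delays, $\tau=e$. For $z\in R^k$ we write $\|z\|_\nu=(\sum_j\nu_jz_j^2)^{1/2}$, and we fix

$$\Lambda=\|\tau\|_\nu,\qquad \rho=\frac1{200},\qquad \eta=\frac1{10},\qquad \theta=\frac1{4000\Lambda}.$$

The target is kept in the form $v=\lambda\tau+z$ with $\lambda>0$ and $z\ge0$. Let $\delta_j$ be the length of the preceding step in block $j$, defined in (7) below, and put

$$f_j=\eta\,v_j\delta_j/\sqrt{\nu_j}. \tag{2}$$

The next target is $v^+=\lambda^+\tau+z^+$, where

$$(\lambda^+,z^+)=\begin{cases}\big((1-\theta)\lambda,\ (1-2\theta)z+f\big)&\text{if }\|z\|_\nu\le\lambda\Lambda,\\[2pt] \big((1+2\theta)\lambda,\ z+f\big)&\text{otherwise.}\end{cases} \tag{3}$$

We call the iteration *regular* in the first case and *preliminary* in the second. In a regular iteration, $v^+-v=2\theta(\frac12\lambda\tau-v)+f$. The first term is a damped form of the direction in [21], and the second raises the weight of the blocks that have just moved.

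### 2.2. The search direction

Block $j$ stores an *anchor* $a_j$ at which $F_j$ has been evaluated, the matrix $H_j=F_j''(a_j)$, and a number $\omega_j$ with

$$|\omega_j/(v_j^+)^2-1|\le\rho. \tag{4}$$

Define

$$g_j=-s_j/v_j^2,\qquad r_j=F_j'(a_j)+H_j(x_j-a_j)-g_j. \tag{5}$$

Thus $r_j$ is the centering residual, as far as it can be seen from the anchor. The search direction is the solution of

$$\begin{aligned}&A\triangle x=0,\qquad A^T\triangle y+\triangle s=0,\\ &\triangle s_j+\omega_jH_j\triangle x_j=q_j:=\big(v_j^2-(v_j^+)^2\big)g_j-(v_j^+)^2\,\frac{\delta_j}{\rho}\,r_j,\qquad 1\le j\le k.\end{aligned} \tag{6}$$

It exists and is unique, because $A$ has full row rank and each $\omega_jH_j$ is positive definite.

An ordinary Newton step would have the factor $1$ in place of $\delta_j/\rho$. We correct a residual only in proportion to the movement of its own block. The weights can be very unequal, and correcting a heavy block at once could push a light block out of its set.

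We take the full step $(x^+,y^+,s^+)=(x,y,s)+(\triangle x,\triangle y,\triangle s)$ and record

$$\delta_j^+=\|\triangle x_j\|_{a_j}. \tag{7}$$

By (5) and (6), before any change of anchor we have

$$g_j^+=g_j+\frac{\delta_j}\rho r_j+\frac{\omega_j}{(v_j^+)^2}H_j\triangle x_j,\qquad r_j^+=\Big(1-\frac{\delta_j}\rho\Big)r_j+\Big(1-\frac{\omega_j}{(v_j^+)^2}\Big)H_j\triangle x_j. \tag{8}$$

## 3. Generic full-Newton step algorithm

An evaluation of $F_j$ requested in iteration $t$ is assumed to become available at the end of one of the iterations $t,\dots,t+\tau_j-1$. Within this range the timing is arbitrary.

---

**Input:** $\mu^0>0$; accuracy $0<\varepsilon\le\mu^0$; delay bounds $\tau$;
  $(x^0,y^0,s^0)$ with $Ax^0=b$, $A^Ty^0+s^0=c$, $x_j^0\in\operatorname{int}K_j$ and $\sigma(x^0,s^0;\sqrt{\mu^0}e)\le1/2500$.

**begin**
  $(x,y,s):=(x^0,y^0,s^0)$; $v:=\sqrt{\mu^0}e$; $\lambda:=\sqrt{\mu^0}/\max_j\tau_j$; $z:=v-\lambda\tau$;
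  for each $j$: $a_j:=x_j$; evaluate $F_j$ at $a_j$; $\omega_j:=\mu^0$; $\delta_j:=0$; $\ell_j:=0$;
  **while** $4\|v\|_\nu^2>\varepsilon$
    compute $\lambda^+,z^+,v^+$ from (2) and (3);
    for each $j$ that violates (4): $\omega_j:=(v_j^+)^2$;
    solve (6), take the full step, and let $(\lambda,z,v):=(\lambda^+,z^+,v^+)$;
    for each $j$:
      $\delta_j:=\|\triangle x_j\|_{a_j}$; $\ell_j:=\ell_j+\delta_j$;
      if $\ell_j\ge\rho$ and block $j$ has no pending request, request an evaluation at $x_j$;
      if the evaluation requested at a point $a$ is available: $a_j:=a$; $\ell_j:=0$;
  **endwhile**
**end**

---

Each iteration solves one linear system and uses no line search.

## 4. Complexity analysis

We show that the algorithm maintains the inequality

$$E:=\Big(\sum_jv_j^2\delta_j^2\Big)^{1/2}\le10\,\theta\lambda\Lambda=\frac{\rho\lambda}2, \tag{9}$$

and then count iterations and evaluations.

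### 4.1. Basic estimates

We use the following standard facts.

**Lemma 4.1** ([18, Sections 4.1 and 4.2]). *Let $F=F_j$, $a\in\operatorname{int}K_j$ and $t=\|u-a\|_a$.*

(a) *If $t<1$, then $u\in\operatorname{int}K_j$, the norms at $a$ and $u$ differ by a factor of at most $1/(1-t)$, the same holds for the dual norms, and*
$$\|F'(u)-F'(a)-F''(a)(u-a)\|_a^*\le t^2/(1-t).$$

(b) *If $u\in\operatorname{int}K_j$, then $(F'(u)-F'(a))^T(u-a)\ge t^2/(1+t)$.*

(c) *One has $\|F'(a)\|_a^*\le\sqrt{\nu_j}$, and $F'(a)^T(u-a)\le\nu_j$ for $u\in K_j$.*

The next lemma justifies the stopping rule.

**Lemma 4.2.** *Let $x$ be strictly feasible, $A^Ty+s=c$ and $\sigma(x,s;v)\le1$. Then $c^Tx-c^T\bar x\le4\|v\|_\nu^2$ for every feasible $\bar x$.*

**Proof.** Fix $j$ and put $h=\bar x_j-x_j$, $t=\|h\|_{x_j}$ and $u=x_j+h/2$. Lemma 4.1(c) at $u$ gives $F_j'(u)^Th\le2\nu_j$. Lemma 4.1(b) gives
$$(F_j'(u)-F_j'(x_j))^Th\ge t^2/(2+t)\ge t-2.$$
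Hence $g_j^Th\le F_j'(x_j)^Th+t\le2\nu_j+2\le4\nu_j$. The claim follows from
$$c^T(x-\bar x)=s^T(x-\bar x)=\sum_jv_j^2\,g_j^T(\bar x_j-x_j).\qquad\square$$

**Lemma 4.3.** *Suppose that (9) holds. Then*

(a) *$\delta_j\le\rho/(2\tau_j)$ for all $j$, and $\|f\|_\nu\le\theta\lambda\Lambda$;*

(b) *$|v_j^+-v_j-f_j|\le2\theta v_j$ and $|v_j^+/v_j-1|\le0.001$ for all $j$;*

(c) *$\|v^+-v\|_\nu\le4\theta\lambda\Lambda$;*

(d) *if the iteration is regular, then $\|z^+\|_\nu\le\lambda^+\Lambda$.*

**Proof.** Since $v_j\ge\lambda\tau_j$, we have $\delta_j\le E/v_j\le\rho/(2\tau_j)$. Moreover $\|f\|_\nu\le\eta E\le\theta\lambda\Lambda$. This is (a).

The vector $v^+-v-f$ equals $-\theta\lambda\tau-2\theta z$ in a regular iteration and $2\theta\lambda\tau$ in a preliminary one. In both cases its $j$th entry has modulus at most $2\theta v_j$, and its $\|\cdot\|_\nu$-norm is at most $3\theta\lambda\Lambda$. Together with $2\theta\le0.0005$ and $f_j/v_j\le0.00025$, this gives (b) and (c).

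In a regular iteration, $\|z^+\|_\nu\le(1-2\theta)\lambda\Lambda+\theta\lambda\Lambda=\lambda^+\Lambda$. $\square$

### 4.2. Effect of the full-Newton step

We first show that the slow correction in (6) keeps each block centered.

**Lemma 4.4.** *As long as all steps satisfy $\delta_j\le\rho/(2\tau_j)$, one has, both before and after each change of anchor,*

$$\|x_j-a_j\|_{a_j}\le2.1\rho,\qquad\|r_j\|_{a_j}^*\le20\rho^2. \tag{10}$$

**Proof.** Call the iterations between two successive assignments of $a_j$ a *period*. We show by induction that at the start of a period with anchor $a$,

$$\|x_j-a\|_a\le0.6\rho,\qquad\|r_j\|_a^*\le18\rho^2. \tag{11}$$

This holds for the first period, because $x_j=a$ and $1/2500=16\rho^2$.

Consider a period that starts with (11). Before the iteration in which the request is made, $\ell_j<\rho$. The period contains at most $\tau_j$ further steps, counting the step of that iteration. So $\ell_j\le1.5\rho$ throughout, and hence $\|x_j-a\|_a\le2.1\rho$. By (4) and (8),

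$$\|r_j^+\|_a^*\le(1-\delta_j/\rho)\|r_j\|_a^*+\rho\,\delta_j^+. \tag{12}$$

Thus $\|r_j\|_a^*\le19.5\rho^2$ throughout the period, which gives (10).

Now suppose that the period ends, so that $\ell_j\ge\rho$. Every step length of the period except the last has served as $\delta_j$ in (12) within the period. These lengths sum to at least $\rho/2$. Just before the change of anchor we therefore have
$$\|r_j\|_a^*\le18\rho^2\exp(-1/2)+1.5\rho^2\le12.5\rho^2,$$
and Lemma 4.1(a) yields
$$\|F_j'(x_j)-g_j\|_a^*\le12.5\rho^2+\frac{(2.1\rho)^2}{1-2.1\rho}\le17\rho^2.$$

The new anchor $a'$ is an iterate of the period. Hence the norms at $a$ and $a'$ differ by a factor of at most $1/(1-2.1\rho)\le1.011$. At most $\tau_j-1$ steps separate $a'$ from $x_j$, so $\|x_j-a'\|_{a'}\le1.011\rho/2\le0.6\rho$. By Lemma 4.1(a) at $a'$, the new residual has dual norm at most
$$1.011\cdot17\rho^2+\frac{(0.6\rho)^2}{1-0.6\rho}\le18\rho^2 .$$
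This is (11) for the next period. $\square$

**Corollary 4.5.** *If (10) holds for all $j$, then $x_j\in\operatorname{int}K_j$ and $\|g_j\|_{a_j}^*\le1.011\sqrt{\nu_j}$ for all $j$, and $\sigma(x,s;v)\le0.001$.*

**Proof.** The first claim is Lemma 4.1(a). By (5) and Lemma 4.1(c), $\|g_j\|^*_{a_j}\le\sqrt{\nu_j}+2.1\rho+20\rho^2=\sqrt{\nu_j}+0.011$. Finally, Lemma 4.1(a) gives $\sigma\le1.011(20+4.5)\rho^2\le0.001$. $\square$

The next lemma is the only estimate of the step that couples the blocks.

**Lemma 4.6.** *If (9) holds, and (10) holds for all $j$, then*
$$(1-\rho)E^+\le2.03\,\|v^+-v\|_\nu+0.101\,E.$$

**Proof.** Multiply the last equation of (6) by $\triangle x_j^T$ and sum over $j$. Using $\triangle x^T\triangle s=0$, (4) and the Cauchy–Schwarz inequality, we get
$$(1-\rho)(E^+)^2\le\sum_j\omega_j(\delta_j^+)^2=\sum_jq_j^T\triangle x_j\le E^+\Big(\sum_j\big(\|q_j\|^*_{a_j}/v_j^+\big)^2\Big)^{1/2}.$$
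By Corollary 4.5, (10) and Lemma 4.3(b),
$$\begin{aligned}\frac{\|q_j\|^*_{a_j}}{v_j^+}&\le1.011\Big(1+\frac{v_j}{v_j^+}\Big)\sqrt{\nu_j}\,|v_j^+-v_j|+20\rho\,v_j^+\delta_j\\&\le2.03\sqrt{\nu_j}\,|v_j^+-v_j|+0.101\,v_j\delta_j.\end{aligned}$$
The triangle inequality in $R^k$ completes the proof. $\square$

### 4.3. The algorithm is well defined

**Theorem 4.7.** *All iterates satisfy (9) and (10). In particular, they are strictly feasible and $\sigma(x,s;v)\le0.001$.*

**Proof.** Initially $E=0$. Suppose that (9) has held at all iterates so far. Lemmas 4.3(a) and 4.4 give (10) at the current iterate. Lemmas 4.6 and 4.3(c) then give
$$E^+\le\frac{8.12+1.01}{0.995}\,\theta\lambda\Lambda\le9.2\,\theta\lambda\Lambda\le10\,\theta\lambda^+\Lambda,$$
because $\lambda^+\ge(1-\theta)\lambda$. The linear equations are preserved by (6), and Corollary 4.5 gives the remaining claims. $\square$

### 4.4. Complexity bounds

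**Lemma 4.8.** *The algorithm stops after $N\le L/\theta$ iterations, and $\|v\|_\nu\le4.002\sqrt{\nu\mu^0}$ throughout.*

**Proof.** Put $R=\sqrt{\nu\mu^0}$. Initially $\|z\|_\nu\le R$ and $\sqrt{\mu^0}\le\lambda\Lambda\le R$.

By Lemma 4.3(d), all preliminary iterations precede all regular ones. By Lemma 4.3(a), a preliminary iteration does not increase $\|z\|_\nu-\lambda\Lambda/2$. Hence, whenever $\|z\|_\nu>\lambda\Lambda$, we have
$$\lambda\Lambda<\|z\|_\nu\le R+\lambda\Lambda/2,$$
and so $\lambda\Lambda<2R$ and $\|v\|_\nu<4R$. The number of preliminary iterations is therefore at most
$$1+\frac{\log(2\sqrt\nu)}{\log(1+2\theta)}\le1+\frac L{3\theta}.$$

When the regular iterations begin, $\lambda\Lambda\le2(1+2\theta)R\le2.001R$. After $t\ge0$ of them,
$$\|v\|_\nu\le2\lambda\Lambda\le4.002R(1-\theta)^t,$$
so that $4\|v\|_\nu^2\le65R^2\exp(-2\theta t)$. Thus there are at most $1+L/(2\theta)$ regular iterations. Since $L/\theta\ge12$, the total is at most $L/\theta$. $\square$

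We can now prove the main result.

**Theorem 4.9.** *Under the input and timing assumptions of Section 3, the algorithm returns a strictly feasible point of (P) whose objective value is within $\varepsilon$ of the infimum, after at most*
$$4000\Big(\sum_j\nu_j\tau_j^2\Big)^{1/2}L$$
*iterations. For $\tau=e$ this is $4000\sqrt\nu L$. Moreover, for every block $j$:*

(a) *the step lengths $\delta_j$ sum to at most $26\sqrt{\nu_j}\,L$;*

(b) *the barrier $F_j$ is evaluated at most $1+5200\sqrt{\nu_j}\,L$ times;*

(c) *the block $\omega_jH_j$ of the Newton matrix changes at most $7200\sqrt{\nu_j}\,L$ times.*

**Proof.** The first assertion follows from Lemma 4.2, Theorem 4.7 and Lemma 4.8.

By Lemma 4.3(b),
$$v_j^+\ge(1-2\theta)v_j+f_j\ge(1-2\theta)(1+f_j/v_j)\,v_j.$$
By Lemma 4.8, the final value of $v_j$ is at most $4.002\sqrt\nu\le\exp(L/2)$ times its initial value. Taking logarithms and summing over all iterations, we find
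$$\sum\log(1+f_j/v_j)\le L/2-N\log(1-2\theta)\le2.51L.$$
Since $f_j/v_j\le0.00025$, this inequality and Lemma 4.3(b) give

$$\sum\frac{f_j}{v_j}\le2.52L,\qquad\sum\Big|\log\frac{v_j^+}{v_j}\Big|\le1.002\,(2\theta N+2.52L)\le4.6L. \tag{13}$$

By (2), the step lengths other than the last sum to at most $25.2\sqrt{\nu_j}L$. The last one is at most $\rho/2$. This proves (a).

Each period contains at most one request, and it is made only after the step lengths of that period sum to at least $\rho$. So (b) follows from (a).

Between two assignments of $\omega_j$, the number $\log v_j^2$ changes by at least $\log(1+\rho)$. By (13), $\omega_j$ is reset at most $9.2L/\log(1+\rho)\le2000L$ times. Together with (b), this proves (c). $\square$

Every $K_j$ has a barrier with parameter $O(n_j)$ [19]. If such barriers can be evaluated and a starting point is given, then subsystem $j$ needs to be consulted only $O(\sqrt{n_j}L)$ times, however the subsystems are coupled.

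## 5. Linear optimization

For a positive sequence or curve $\xi$, let $\operatorname{Var}(\xi)$ denote the total variation of $\log\xi$. In this section $\tau=e$ and $\nu=n$.

### 5.1. A bound for every variable

**Theorem 5.1.** *For LO, the algorithm finds a strictly feasible primal–dual pair with $x^Ts\le\varepsilon$ in at most $4000\sqrt nL$ iterations. For every $j$, all iterates satisfy $x_js_j\ge x^Ts/(5n)$, and*
$$\operatorname{Var}(x_j)+\operatorname{Var}(s_j)\le70L.$$
*Each column of $A$ takes part in at most $7200L$ rank-one updates of the normal matrix $A\operatorname{diag}(a_j^2/\omega_j)A^T$.*

**Proof.** Here $\|h\|_a=|h|/a$ and $\|g\|_a^*=a|g|$, so Theorem 4.7 gives

$$0.999\,v_j^2\le x_js_j\le1.001\,v_j^2. \tag{14}$$

Initially $z=0$, so all iterations are regular. Hence $v_j\ge\lambda$ and $\|v\|^2\le4n\lambda^2$. With (14) and the stopping rule, this proves positivity of $s$ and the claims on $x^Ts$ and $x_js_j$. The counts of iterations and updates are those of Theorem 4.9.

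Consider a step with anchor $a_j$. By (5) and (10), both $x_j/a_j$ and $-a_jg_j$ are at least $0.989$ at both ends of the step. By (8), $a_j|g_j^+-g_j|\le0.1\delta_j+1.005\delta_j^+$. Since $s_j=-v_j^2g_j$, we obtain

$$\Big|\log\frac{x_j^+}{x_j}\Big|+\Big|\log\frac{s_j^+}{s_j}\Big|\le2.03\,\delta_j^++0.11\,\delta_j+2\Big|\log\frac{v_j^+}{v_j}\Big|. \tag{15}$$

Now sum (15), using Theorem 4.9(a) and (13). $\square$

Any strictly feasible sequence from the same starting point to a gap of at most $\varepsilon$ has
$$\operatorname{Var}(x_j)+\operatorname{Var}(s_j)\ge\log(0.999\mu^0/\varepsilon)$$
for every $j$. So for $\varepsilon\le\mu^0/(2n)$, the bound $70L$ is optimal up to an absolute constant in every coordinate of every instance.

### 5.2. Fixed weights do not suffice

For $w>0$ with $e^Tw=1$ and for $\Gamma\ge1$, let $\mathcal N(w,\Gamma)$ be the set of strictly feasible pairs with
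$$xs\le\Gamma\,(x^Ts)\,w.$$
It contains the $w$-weighted central path. The example below is a variant of the redundant Klee–Minty cubes of [5,17], adapted to arbitrary $w$ and $\Gamma$.

**Theorem 5.2.** *Let $n\ge3200\Gamma$ be even and let $w$ be given. There are an LO problem with $n$ variables, strictly feasible together with its dual, and an index $j$ with the following property. Every continuous curve in $\mathcal N(w,\Gamma)$ along which $x^Ts$ passes from $12$ to $1$ satisfies*
$$\operatorname{Var}(s_j)\ge\frac1{100}\sqrt{\frac n\Gamma}.$$

**Proof.** Let $d\ge2$ be the largest integer with $4^d\le n/(200\Gamma)$, and let $M=n/2-d\ge n/4$. The dual variables are $y_0,\dots,y_d$ and $\xi_1,\dots,\xi_M$. The $n$ dual slacks are
$$s_i^\pm=y_i\mp(2y_{i-1}-1)\quad(1\le i\le d),\qquad\hat s_l^\pm=y_0\pm\xi_l\quad(1\le l\le M),$$
where the superscripts $\pm$ are now labels. The slacks determine the dual variables, so $A$ has full row rank. The dual problem maximizes $-\sum_{i=0}^d\beta_iy_i$, where
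$$\beta_0=4,\qquad\beta_i=4^{-d}\big(2\cdot4^{d-i}-3^{d-i}\big)\quad(1\le i\le d).$$
We place the slacks $s_i^\pm$ at the positions of the $2d$ smallest entries of $w$. These entries are at most $1/(2M)\le2/n$.

Write $X_0=\sum_l(\hat x_l^++\hat x_l^-)$ and $X_i=x_i^++x_i^-$ for $1\le i\le d$. With $x_{d+1}^\pm=0$, the primal equations are
$$\hat x_l^+=\hat x_l^-,\qquad X_i=\beta_i+2(x_{i+1}^+-x_{i+1}^-)\quad(0\le i\le d).$$
They have the positive solution $x_i^\pm=\beta_i/2$, $\hat x_l^\pm=2/M$. The dual is strictly feasible as well: take $\xi=0$, $y_0=1$ and $y_i=2y_{i-1}$. Backward induction on $i$ shows that every feasible $x$ satisfies
$$4^{-d}3^{d-i}\le X_i\le4^{-d}\big(4^{d-i+1}-3^{d-i+1}\big)\quad(1\le i\le d).$$
In particular $X_1\le1$, and so $2\le X_0\le6$.

Take a point of $\mathcal N(w,\Gamma)$ and let $G=x^Ts$. Each of the $2d$ products $x_i^\pm s_i^\pm$ is at most $2\Gamma G/n$, so their sum is at most $G/2$. The remaining products sum to $X_0y_0$. Hence

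$$G/12\le y_0\le G/2. \tag{16}$$

Suppose in addition that $y_0\le1$. Then $G\le12$, and $x_i^\pm s_i^\pm\le24\Gamma/n\le4^{-d}/8$. Let $T(t)=|2t-1|$ and
$$\zeta_i=y_i-T(y_{i-1})=\min(s_i^+,s_i^-).$$
Since $X_i\zeta_i\le4^{-d}/4$, we get $0<\zeta_i\le3^{i-d}/4$. The map $T$ is 2-Lipschitz, so its iterate $T^{d-1}$ satisfies
$$|y_{d-1}-T^{d-1}(y_0)|\le\sum_{i=1}^{d-1}2^{d-1-i}\zeta_i\le\frac14 .$$

Now let $y_0=h/2^{d-1}$ for an integer $h$ with $2^{d-2}\le h\le2^{d-1}$.

* If $h$ is even, then $T^{d-1}(y_0)=1$. Hence $y_{d-1}\ge3/4$ and $s_d^+=\zeta_d\le1/4$.
* If $h$ is odd, then $T^{d-1}(y_0)=0$. Hence $y_{d-1}\le1/4$ and $s_d^+=s_d^-+2(1-2y_{d-1})\ge1$.

By (16), $y_0$ passes along the curve from a value at least $1$ to a value at most $1/2$. It therefore visits these $2^{d-2}+1$ values in decreasing order. Since $2^d>\sqrt{n/(800\Gamma)}$, we conclude that
$$\operatorname{Var}(s_d^+)\ge2^{d-2}\log4\ge\tfrac1{100}\sqrt{n/\Gamma}.\qquad\square$$

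A slack is monotone on each line segment. So the theorem also bounds the variation over the iterates of any method whose polygonal trajectory lies in $\mathcal N(w,\Gamma)$. For the method of [21], the formula in the proof of [21, Lemma 4.3] places this trajectory in $\mathcal N(e/n,10)$. Our example has rank $n/2+1$, so the regularized weights of [14] are within a constant factor of each other, and that weighted path is covered too. On the same instance, with $\varepsilon=\mu^0=12/n$, Theorem 5.1 gives variation $O(\log n)$.

For equal weights, the dependence on $\Gamma$ is correct up to the factor $L$.

**Theorem 5.3.** *Let $\Gamma\ge2$ and $\gamma=\sqrt{\Gamma/2}$. Modify the algorithm for LO by setting $f_j=0$ whenever $v_j\ge\gamma\lambda$. Then the iteration bound is unchanged, the polygonal trajectory lies in $\mathcal N(e/n,\Gamma)$, and for every $j$*
$$\operatorname{Var}(x_j)+\operatorname{Var}(s_j)=O\big((1+\sqrt{n/\Gamma})\,L\big).$$

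**Proof.** Theorem 4.7, Lemma 4.8 and the estimates (13)–(15) use only $0\le f_j\le\eta v_j\delta_j$, so they remain valid.

By (13), the lengths $\delta_j$ for which $f_j$ is given by (2) sum to at most $25.2L$. When $v_j\ge\gamma\lambda$, (9) gives $\delta_j\le\rho/(2\gamma)$. Hence all step lengths in coordinate $j$, including the last, sum to at most $26L+10\sqrt nL/\gamma$. With (13) and (15), this gives the bound on the variation.

The ratio $v_j/\lambda$ starts at $1$. It does not increase when it is at least $\gamma$, and otherwise it grows by a factor of at most $1.002$. Thus $\lambda\le v_j\le1.002\gamma\lambda$. By (15), each product $x_js_j$ changes by a factor of at most $\exp(0.01)$ along a step. Together with (14), this gives $x_js_j\le1.03\gamma^2x^Ts/n\le\Gamma x^Ts/n$ on the whole trajectory. $\square$

## 6. Conclusions

From a nearly central starting point, a target that reacts to the preceding step gives every block an evaluation bound governed by its own barrier parameter, while the usual iteration bound is kept. For LO it makes the trajectory nearly shortest in every coordinate, which no weights fixed in advance can guarantee.

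The results concern evaluations, matrix updates and distances. Every iteration still updates all blocks of $x$ and $s$, so we claim no better total arithmetic bound for LO, and the constants have not been optimized. We have also not proved that $\sqrt{\nu_j}L$ evaluations are necessary for arbitrary algorithms. That question, and the extension to infeasible starting points, are left for further work.

## References

[1] S. Arora, E. Hazan, S. Kale, The multiplicative weights update method: a meta-algorithm and applications, Theory Comput. 8 (2012) 121–164.

[2] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995) 488–499.

[3] M.B. Cohen, Y.T. Lee, Z. Song, Solving linear programs in the current matrix multiplication time, J. ACM 68 (1) (2021).

[4] Zs. Darvay, New interior point algorithms in linear programming, Adv. Model. Optim. 5 (2003) 51–92.

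[5] A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, Math. Program. 113 (2008) 1–14.

[6] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan, G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, in: Proc. NeurIPS, 2022.

[7] S. Dong, Y.T. Lee, G. Ye, A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path, in: Proc. STOC, 2021.

[8] M. Ghadiri, Y.T. Lee, S. Padmanabhan, W. Swartworth, D.P. Woodruff, G. Ye, Improving the bit complexity of communication for distributed convex optimization, in: Proc. STOC, 2024.

[9] C.C. Gonzaga, An algorithm for solving linear programming problems in $O(n^3L)$ operations, in: N. Megiddo (Ed.), Progress in Mathematical Programming, Springer, New York, 1989, pp. 1–28.

[10] B. Jansen, C. Roos, T. Terlaky, J.-Ph. Vial, Primal–dual target-following algorithms for linear programming, Ann. Oper. Res. 62 (1996) 197–231.

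[11] S. Jiang, R. Kyng, G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403, 2026.

[12] N. Karmarkar, A new polynomial-time algorithm for linear programming, Combinatorica 4 (1984) 373–395.

[13] G. Lan, Gradient sliding for composite optimization, Math. Program. 159 (2016) 201–235.

[14] Y.T. Lee, A. Sidford, Solving linear programs with sqrt(rank) linear system solves, arXiv:1910.08033, 2019.

[15] Y.T. Lee, Z. Song, Q. Zhang, Solving empirical risk minimization in the current matrix multiplication time, in: Proc. COLT, 2019.

[16] A. Mądry, Navigating central path with electrical flows: from flows to matchings, and back, in: Proc. FOCS, 2013.

[17] M. Mut, T. Terlaky, A tight iteration-complexity upper bound for the MTY predictor–corrector algorithm via redundant Klee–Minty cubes, Optimization Online, 2014.

[18] Yu. Nesterov, Introductory Lectures on Convex Optimization: A Basic Course, Kluwer, Boston, 2004.

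[19] Yu. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, 1994.

[20] Yu. Nesterov, M.J. Todd, On the Riemannian geometry defined by self-concordant barriers and interior-point methods, Found. Comput. Math. 2 (2002) 333–361.

[21] L. Zhang, Y. Xu, A full-Newton step interior-point algorithm based on modified Newton direction, Oper. Res. Lett. 39 (2011) 318–322.
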